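\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{prob}{Problem}
\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\epm}{\varepsilon_{\mathrm{m}}}
\newcommand{\epp}{\varepsilon_{\mathrm{p}}}
\newcommand{\Ups}{\Upsilon_\star}
\newcommand{\Krhc}{K_{\mathrm{RHC}}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A short proof of the suboptimality bound for receding horizon quadratic control with unknown linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work gives a short, self-contained proof of the bounds of Shi, Tsiamis, and De Schutter for a receding-horizon linear quadratic (LQ) controller designed from an inexact model and an inexact terminal cost. The true system is assumed to be stabilizable and the stage weights to be positive definite. The error of a Riccati iterate is measured relative to the true optimal value function, and three elementary estimates show that it obeys a scalar affine inequality. For small modeling errors, this yields the original perturbation bound for the Riccati difference equation, with the same rates and constants and without its controllability assumptions. Under the original smallness condition on the errors, we also prove the closed-loop performance bound and the fact that this bound is smallest either at horizon one or in the infinite-horizon limit.
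\end{abstract}

\begin{IEEEkeywords}
Receding horizon control, Riccati difference equation, perturbation analysis, relaxed dynamic programming.
\end{IEEEkeywords}

\section{Introduction}

Receding-horizon control (RHC) selects each input by minimizing a predicted cost over $N$ steps. In practice, the predictions come from a model with some error $\epm$, and the cost beyond the horizon is replaced by a terminal cost with some error $\epp$. A long horizon weakens the influence of the second error but lets the first one accumulate.

Shi, Tsiamis, and De Schutter \cite{shi} quantified this trade-off in the LQ setting. Their central result \cite[Thm.~2]{shi} bounds the distance between the Riccati iterates of the model and the solution $P_\star$ of the true Riccati equation. The bound consists of a geometrically decaying multiple of $\epp$ and a geometric sum of terms of order $\epm$. It leads to a closed-loop performance bound \cite[Lem.~7]{shi} and to a description of the horizon that minimizes this bound \cite[Thm.~3]{shi}.

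The proof in \cite{shi} expands the difference of two Riccati iterations into products of time-varying closed-loop matrices and then shows that these products decay. This requires a representation formula from \cite{delmoral}, a time-varying Lyapunov argument, and perturbation results for the algebraic Riccati equation \cite{simchowitz}, its dual, and the controllability matrix \cite{mania}.

This work shows that none of these tools is needed. A Riccati step is a minimization, and minimization preserves relative errors. If every iterate is compared directly with $P_\star$ in relative terms, it therefore suffices to analyze a single step.

\textit{Related work:} Enclosing value iterates between multiples of the optimal value function is the method of relaxed dynamic programming of Lincoln and Rantzer \cite{lincoln,rantzer}, which was applied to RHC in \cite{grune}. For an exact model, our argument is theirs, specialized to quadratic functions. A related contraction of the Riccati mapping in the Thompson metric is used in \cite[App.~B]{krauth}, and bounds in the semi-definite order are given in \cite{lee}.

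For an inexact model, Song, Wu, and Iannelli \cite[Thm.~6]{song} also iterate a one-step inequality made of a contraction and a perturbation term. Their result is local: the initial matrix must lie in a neighborhood of $P_\star$ whose size is not explicit. Nonlinear RHC with model mismatch, but without a general terminal cost, is analyzed in \cite{liu,moldenhauer} through the continuity of the value function of the model, and the bounds in \cite{moldenhauer} are uniform in the horizon. Bounding the prediction error by the stage cost, as we do in \eqref{eq:mismatch}, appears in \cite[Prop.~1]{liu}. Our passage from the Riccati error to the closed-loop cost follows the plan of \cite{mania,shi}, namely a gain estimate followed by a cost-difference identity \cite{fazel}. Both steps are proved here.

\textit{Contribution:} For stabilizable systems with positive-definite stage weights, we obtain the following.
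\begin{enumerate}
\item A one-step inequality for the Riccati mapping of the model is proved in a few lines (Theorem~\ref{thm:step}). It has explicit constants and holds for every positive semi-definite argument and every modeling error.
\item For $\epm\leqslant 1/(16\|P_\star\|^2)$, a comparison of scalars then gives \cite[Thms.~2 and~4]{shi} with their original constants (Theorem~\ref{thm:riccati}). The other hypotheses of \cite[Thm.~2]{shi}, which concern controllability and the dual Riccati equation, are removed.
\item Under the smallness condition of \cite{shi}, the performance bound and its dependence on the horizon are derived directly (Theorems~\ref{thm:perf} and~\ref{thm:horizon}).
\end{enumerate}
The only result taken from the literature is the textbook solution of the infinite-horizon LQ problem for the true system.

\textit{Outline:} Section~\ref{sec:prelim} sets out the bound to be proved. Section~\ref{sec:known} explains the idea for an exact model, and Section~\ref{sec:unknown} contains the main results. Section~\ref{sec:learning} records the consequence used in learning-based control. The proofs are collected in the Appendix.

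\textit{Notation:} We write $\mathbb{S}^n_+$ for the symmetric positive semi-definite $n\times n$ matrices and $\preceq$ for the associated order. The Euclidean and spectral norms are both written $\|\cdot\|$, and $\|x\|_F^2\triangleq x^\top Fx$ for $F\in\mathbb{S}^n_+$. The smallest singular value is $\underline{\sigma}(\cdot)$. Empty sums are zero.

\section{Preliminaries and problem formulation}\label{sec:prelim}

\subsection{Preliminaries}

The true system is
\[
x_{t+1}=A_\star x_t+B_\star u_t+w_t,
\]
with $x_t\in\mathbb{R}^n$ and $u_t\in\mathbb{R}^m$. The noise is white, with zero mean and covariance $\sigma_w^2I$. The initial state has zero mean and finite covariance and is uncorrelated with the noise. The stage cost is $l(x,u)=\|x\|_Q^2+\|u\|_R^2$, and the terminal cost is $\|x\|_P^2$.

\begin{ass}\label{ass:basic}
The pair $(A_\star,B_\star)$ is stabilizable, $A_\star\neq0$, $Q\succeq I$, $R\succeq I$, and $P\succeq0$.
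\end{ass}

Positive-definite weights can always be brought to this form by scaling $Q$, $R$, and $P$ together. For any $(A,B)$ and $F\in\mathbb{S}^n_+$, let
\begin{align*}
\mathcal{K}_{A,B}(F)&\triangleq(R+B^\top FB)^{-1}B^\top FA,\\
\mathcal{R}_{A,B}(F)&\triangleq Q+A^\top FA-A^\top FB\,\mathcal{K}_{A,B}(F).
\end{align*}
Completing the square gives
\begin{multline}\label{eq:square}
l(x,u)+\|Ax+Bu\|_F^2\\
=x^\top\mathcal{R}_{A,B}(F)x+\|u+\mathcal{K}_{A,B}(F)x\|^2_{R+B^\top FB},
\end{multline}
and hence
\begin{equation}\label{eq:min}
x^\top[\mathcal{R}_{A,B}(F)-Q]x=\min_u\big(\|u\|_R^2+\|Ax+Bu\|_F^2\big).
\end{equation}
In particular, $\mathcal{R}_{A,B}$ maps $\mathbb{S}^n_+$ into itself. Its $i$-fold composition is denoted by $\mathcal{R}^{(i)}_{A,B}$.

The nominal RHC controller minimizes $N$ stage costs plus the terminal cost along a model $(\hat A,\hat B)$ and applies the first input. By backward induction with \eqref{eq:square}, it is the feedback $u_t=-\Krhc x_t$ with
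\begin{equation}\label{eq:rhc}
\Krhc=\mathcal{K}_{\hat A,\hat B}\big(\mathcal{R}^{(N-1)}_{\hat A,\hat B}(P)\big).
\end{equation}
If $L=A_\star-B_\star K$ is Schur stable, the long-run expected average cost of $u_t=-Kx_t$ on the true system is
\begin{equation}\label{eq:cost}
\begin{aligned}
J_K&=\tr\big[(Q+K^\top RK)\Sigma_K\big],\\
\Sigma_K&\triangleq\sigma_w^2\sum_{k=0}^\infty L^k(L^k)^\top=L\Sigma_KL^\top+\sigma_w^2I.
\end{aligned}
\end{equation}

Under Assumption~\ref{ass:basic}, the equation $P_\star=\mathcal{R}_{A_\star,B_\star}(P_\star)$ has a unique positive-definite solution, and $K_\star\triangleq\mathcal{K}_{A_\star,B_\star}(P_\star)$ is stabilizing and minimizes $J_K$ \cite{bertsekas}. With $L_\star\triangleq A_\star-B_\star K_\star$, \eqref{eq:square} gives
\begin{equation}\label{eq:lyap}
P_\star=Q+K_\star^\top RK_\star+L_\star^\top P_\star L_\star.
\end{equation}
We abbreviate
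\[
p\triangleq\|P_\star\|,\quad q\triangleq\underline{\sigma}(Q),\quad r\triangleq\underline{\sigma}(R),\quad \beta_\star\triangleq q/p.
\]
It follows that\footnote{If $\beta_\star=1$, then $P_\star=Q$, and \eqref{eq:lyap} forces $K_\star=0$ and $L_\star=0$, so $A_\star=0$. This is the only use of $A_\star\neq0$.}
\begin{equation}\label{eq:basic}
qI\preceq P_\star\preceq pI,\quad Q\succeq\beta_\star P_\star,\quad 1/p\leqslant\beta_\star<1.
\end{equation}

\subsection{Problem formulation}

Throughout, the errors satisfy
\[
\|\hat A-A_\star\|\leqslant\epm,\quad\|\hat B-B_\star\|\leqslant\epm,\quad\|P-P_\star\|\leqslant\epp,
\]
and $\Ups\geqslant\max\{1,\|A_\star\|,\|B_\star\|,p,\epm,\epp\}$ is a constant. The bounds of \cite{shi} are stated under the following condition.

\begin{ass}\label{ass:small}
The modeling error satisfies $\epm\leqslant1/(16p^2)$.
\end{ass}

We now recall the constants of \cite{shi}. They serve only to state the target and play no role in the main argument. Let
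\begin{align*}
\psi&\triangleq\epm\big\{1+\Ups^2p+(\epm+2\Ups)[(p+\Ups^2p^2)\epm+p^2]\big\},\\
\tilde\psi&\triangleq(\epm^2+2\Ups\epm)\big[p+(\epm+\Ups)^4p^2(1+p+\Ups)\big].
\end{align*}
With $\overline{\beta}\triangleq q/(p+\epp/\beta_\star)\leqslant\beta_\star$, the rates are
\begin{align*}
\gamma_1&\triangleq\sqrt{1-\beta_\star}+\psi/\sqrt{\beta_\star},\\
\gamma_2&\triangleq\big(1-\beta_\star\sqrt{1-8p^2\epm}\big)^{1/2},\\
\overline{\gamma}_2&\triangleq\big(1-\overline{\beta}\sqrt{1-8p^2\epm}\big)^{1/2},
\end{align*}
so that $\gamma_1>0$ and $0<\gamma_2\leqslant\overline{\gamma}_2<1$. Given a constant $C\geqslant p$ and an index $\nu\in\{1,2,\dots\}\cup\{\infty\}$, define
\begin{equation}\label{eq:Ehat}
\begin{aligned}
\widehat E(i)&\triangleq C\Big[\omega_i\epp+\tilde\psi\sum_{j=0}^{i-1}\omega_j\Big],\\
\omega_j&\triangleq\begin{cases}(\gamma_1\overline{\gamma}_2)^j,&j<\nu,\\(\gamma_1\gamma_2)^j,&j\geqslant\nu.\end{cases}
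\end{aligned}
\end{equation}
The bound for stabilizable systems in \cite[Thm.~4]{shi} is \eqref{eq:Ehat} with $\nu=\infty$ and $C$ equal to
\[
\overline{\zeta}\triangleq(2\Ups)^3(1+\sqrt2p+\Ups)\sqrt{\frac{\sqrt2(p+\Ups/\beta_\star)}{1-\beta_\star}}\geqslant p.
\]
The bound for controllable systems in \cite[Thm.~2]{shi} is \eqref{eq:Ehat} with $\nu$ equal to the controllability index and with a constant $C=\tilde\zeta\geqslant\overline{\zeta}$. Both are therefore covered by the following problem.

\begin{prob}\label{prob}
Under Assumptions~\ref{ass:basic} and~\ref{ass:small}, show for every $C\geqslant p$ and every $\nu$ that $\|\mathcal{R}^{(i)}_{\hat A,\hat B}(P)-P_\star\|\leqslant\widehat E(i)$. Then bound $J_{\Krhc}-J_{K_\star}$ when $\epm+\widehat E(N-1)$ is small.
\end{prob}

\section{Convergence analysis with an exact model}\label{sec:known}

We measure the error of $F\in\mathbb{S}^n_+$ relative to $P_\star$:
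\[
d(F)\triangleq\max_{\|x\|_{P_\star}=1}\big|x^\top(F-P_\star)x\big|.
\]
By \eqref{eq:basic},
\begin{equation}\label{eq:equiv}
q\,d(F)\leqslant\|F-P_\star\|\leqslant p\,d(F).
\end{equation}
The reason for this choice is that relative errors survive minimization.

\begin{lem}\label{lem:min}
Let $f$ and $h$ be non-negative functions on $\mathbb{R}^m$, and let $\theta\geqslant0$. If $|h-f|\leqslant\theta f$ pointwise, then $|\inf h-\inf f|\leqslant\theta\inf f$.
\end{lem}

Replacing $P_\star$ by $F$ changes the objective in \eqref{eq:min} by a relative amount of at most $d(F)$. For the true system and $\|x\|_{P_\star}=1$, the unperturbed minimum is $1-\|x\|_Q^2\leqslant1-\beta_\star$. Lemma~\ref{lem:min} thus gives
\begin{equation}\label{eq:known}
d\big(\mathcal{R}_{A_\star,B_\star}(F)\big)\leqslant(1-\beta_\star)\,d(F).
\end{equation}
This is the LQ case of the value iteration estimate in \cite{lincoln,rantzer}. In \cite[Lem.~3]{shi}, the rate $1-\beta_\star$ is obtained for controllable systems once the iteration number reaches the controllability index. By \eqref{eq:known}, it holds from the first iteration under Assumption~\ref{ass:basic} alone.

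\section{Suboptimality analysis with an inexact model}\label{sec:unknown}

\subsection{Preparatory performance analysis}

The first result converts an error in the value matrix into a performance gap. It is \cite[Lem.~4]{shi}, with the same constant
\[
c_\star\triangleq\frac{32\min\{n,m\}\sigma_w^2(\|R\|+\Ups^3)\Ups^4\,p(\sqrt p+1)^2}{r^2}.
\]

\begin{lem}\label{lem:gain}
Let Assumption~\ref{ass:basic} hold, let $F\in\mathbb{S}^n_+$ satisfy $\|F-P_\star\|\leqslant\varepsilon$, and let $K=\mathcal{K}_{\hat A,\hat B}(F)$. If $\epm+\varepsilon\leqslant r/(40\Ups^4p^{3/2})$, then $A_\star-B_\star K$ is Schur stable and
\[
J_K-J_{K_\star}\leqslant c_\star(\epm+\varepsilon)^2.
\]
\end{lem}

\begin{rem}
The proof in \cite{shi} uses $\|\Sigma_{K_\star}\|\leqslant\sigma_w^2\|P_\star\|$, which can fail. Take $B_\star=0$, $Q=I$, and $A_\star e_1=e_2$, $A_\star e_2=2e_3$, $A_\star e_3=0$ in the standard basis of $\mathbb{R}^3$. Then $P_\star=\mathrm{diag}(6,5,1)$, whereas $\Sigma_{K_\star}=\sigma_w^2\,\mathrm{diag}(1,2,9)$. Our proof combines a weaker covariance estimate with a sharper gain estimate, so the statement is unaffected.
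\end{rem}

\subsection{Perturbation analysis of the Riccati iterations}

The modeling error enters through the quantities
\[
\eta\triangleq\sqrt{2p}\,\epm,\quad \delta\triangleq\eta+\eta^2,\quad\lambda\triangleq\big(\sqrt{1-\beta_\star}+\eta\big)^2.
\]
The following extension of \eqref{eq:known} is the core of this work.

\begin{thm}\label{thm:step}
If Assumption~\ref{ass:basic} holds, then for every $F\in\mathbb{S}^n_+$,
\begin{equation}\label{eq:step}
d\big(\mathcal{R}_{\hat A,\hat B}(F)\big)\leqslant\lambda\,d(F)+\delta.
\end{equation}
Consequently, for every integer $i\geqslant0$,
\begin{equation}\label{eq:E}
\big\|\mathcal{R}^{(i)}_{\hat A,\hat B}(P)-P_\star\big\|\leqslant E(i)\triangleq\frac{\lambda^i\epp}{\beta_\star}+p\delta\sum_{j=0}^{i-1}\lambda^j.
\end{equation}
\end{thm}

Theorem~\ref{thm:step} involves neither a fixed point nor a closed-loop matrix of the model, and the model is not assumed to be stabilizable. This is why no perturbation theory for the algebraic Riccati equation is needed. The bound is uniform in $i$ when $\lambda<1$.

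A comparison of constants now settles the first part of Problem~\ref{prob}.

\begin{thm}\label{thm:riccati}
If Assumptions~\ref{ass:basic} and~\ref{ass:small} hold, then $\lambda\leqslant\min\{\gamma_1^2,\gamma_2^2\}<1$. Moreover, for every $C\geqslant p$, every $\nu$, and every integer $i\geqslant0$,
\[
\big\|\mathcal{R}^{(i)}_{\hat A,\hat B}(P)-P_\star\big\|\leqslant E(i)\leqslant\widehat E(i).
\]
\end{thm}

Theorem~\ref{thm:riccati} contains \cite[Thms.~2 and~4]{shi}. It also shows that Assumptions~1, 4(b), 4(c), and~5 of \cite{shi} can be dropped from the first of these. They are controllability, two further bounds on $\epm$, and a lower bound on the solution of the dual Riccati equation.

\subsection{Performance upper bound and the prediction horizon}

Lemma~\ref{lem:gain} turns the two perturbation bounds into performance bounds. Part (b) below is \cite[Lem.~7]{shi}.

\begin{thm}\label{thm:perf}
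Let Assumption~\ref{ass:basic} hold and let $N\geqslant1$.
\begin{itemize}
\item[(a)] If $\epm+E(N-1)\leqslant r/(40\Ups^4p^{3/2})$, then $A_\star-B_\star\Krhc$ is Schur stable and
\[
J_{\Krhc}-J_{K_\star}\leqslant c_\star[\epm+E(N-1)]^2.
\]
\item[(b)] If Assumption~\ref{ass:small} holds and $\epm+\widehat E(N-1)\leqslant1/(40\Ups^4p^2)$, then the condition in (a) holds, $\gamma_1<1$, and
\[
J_{\Krhc}-J_{K_\star}\leqslant g(N)\triangleq c_\star[\epm+\widehat E(N-1)]^2.
\]
\end{itemize}
\end{thm}

The bound in (a) is monotone in $N$, because
\[
E(i+1)-E(i)=p\lambda^i\big[\delta-(1-\lambda)\epp/q\big].
\]
It favors a long horizon if $(1-\lambda)\epp>q\delta$, and $N=1$ otherwise. The function $g$ has more cases, since its rate changes at $\nu$. To describe them for finite $\nu$, let
\[
a\triangleq\gamma_1\gamma_2,\quad b\triangleq\gamma_1\overline{\gamma}_2,\quad c\triangleq a(a/b)^{\nu-1},\quad T(t)\triangleq\frac{\tilde\psi}{1-t},
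\]
and write $g(\infty)\triangleq\lim_{N\to\infty}g(N)$. The next result contains \cite[Thm.~3]{shi}.

\begin{thm}\label{thm:horizon}
Let Assumption~\ref{ass:basic} hold, let $\epm\leqslant1/(40\Ups^4p^2)$, and let $\nu$ be finite. Then $\inf_Ng(N)=\min\{g(1),g(\infty)\}$. In addition:
\begin{itemize}
\item[(a)] If $\epp>T(b)$, then $g$ is strictly decreasing.
\item[(b)] If $\epp<T(a)$, then $g$ is minimized at $N=1$. If also $\epp<T(c)$, then $g$ is strictly increasing.
\item[(c)] If $T(a)<\epp<T(b)$, then $g$ is strictly increasing on $\{1,\dots,\nu\}$ and strictly decreasing for $N\geqslant\nu+1$. Its infimum is $g(1)$ if
\[
\epp\leqslant\tilde\psi\Big[\frac{1-b^\nu}{1-b}+\frac{a^\nu}{1-a}\Big],
\]
and $g(\infty)$ otherwise.
\item[(d)] If $\epp=T(a)=T(b)$, then $g$ is constant.
\end{itemize}
\end{thm}

\begin{rem}
As in \cite{shi}, these statements describe an upper bound, and the actual cost may be minimized at another horizon. Moreover, $g(N)$ is guaranteed to bound the performance gap only for horizons that meet the condition of Theorem~\ref{thm:perf}.
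\end{rem}

\section{Application in learning-based control}\label{sec:learning}

The sample complexity and regret guarantees of \cite{shi} use the preceding analysis through one estimate for the controller without a terminal cost. Theorem~\ref{thm:perf} gives it in an explicit form.

\begin{coro}\label{coro:zero}
Let $P=0$ and $\epp=p$. If Assumptions~\ref{ass:basic} and~\ref{ass:small} and the condition in Theorem~\ref{thm:perf}(a) hold, then
\[
J_{\Krhc}-J_{K_\star}\leqslant c_\star\Big[p^2\big(1-\tfrac34\beta_\star\big)^{N-1}+4p^3\epm\Big]^2.
\]
\end{coro}

This implies \cite[Prop.~2]{shi}, where the rate is the larger number $(1-\beta_\star/2^{3/2})^{1/2}$. The statistical arguments that \cite{shi} combines with this estimate are not revisited here.

\section{Conclusions}

For a stabilizable system with positive-definite stage weights, the perturbation analysis of the Riccati difference equation reduces to the one-step inequality \eqref{eq:step}. For small errors, the perturbation and performance bounds of \cite{shi} follow with their original constants, and controllability is not required. The argument relies on $Q\succ0$, as does that of \cite{shi}. It gives no contraction for a singular $Q$.

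\appendices

\section{Proofs of the perturbation bounds}

\subsection{Proof of Lemma~\ref{lem:min}}

Take infima in $\max\{1-\theta,0\}f\leqslant h\leqslant(1+\theta)f$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:step}}

Fix $x$ with $\|x\|_{P_\star}=1$. For an input $u$, write $y=A_\star x+B_\star u$, $\hat y=\hat Ax+\hat Bu$, and $l=l(x,u)$. Since $Q\succeq I$ and $R\succeq I$,
\begin{equation}\label{eq:mismatch}
\|\hat y-y\|_{P_\star}\leqslant\sqrt p\,\epm(\|x\|+\|u\|)\leqslant\eta\sqrt l.
\end{equation}
Consider the three minima
\begin{align*}
v_\star&=\min_u\big(\|u\|_R^2+\|y\|_{P_\star}^2\big),\\
v&=\min_u\big(\|u\|_R^2+\|\hat y\|_{P_\star}^2\big),\\
v_F&=\min_u\big(\|u\|_R^2+\|\hat y\|_F^2\big).
\end{align*}
By \eqref{eq:min}, we have $v_\star=1-\|x\|_Q^2$ and $x^\top[\mathcal{R}_{\hat A,\hat B}(F)-P_\star]x=v_F-v_\star$.

\emph{(i) Changing the value matrix.} By the definition of $d$, we have $\big|\|\hat y\|_F^2-\|\hat y\|_{P_\star}^2\big|\leqslant d(F)\|\hat y\|_{P_\star}^2$. Lemma~\ref{lem:min} gives $|v_F-v|\leqslant d(F)\,v$.

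\emph{(ii) Changing the model.} By \eqref{eq:mismatch},
\[
\big|\|\hat y\|_{P_\star}^2-\|y\|_{P_\star}^2\big|\leqslant2\eta\|y\|_{P_\star}\sqrt l+\eta^2l\leqslant\delta\big(l+\|y\|_{P_\star}^2\big).
\]
Apply Lemma~\ref{lem:min} to $f=l+\|y\|_{P_\star}^2$ and $h=l+\|\hat y\|_{P_\star}^2$. Their minima are $\|x\|_Q^2+v_\star=1$ and $\|x\|_Q^2+v$, so $|v-v_\star|\leqslant\delta$.

\emph{(iii) The rate.} At $u=-K_\star x$, we have $l\leqslant f=1$ and $\|u\|_R^2+\|y\|_{P_\star}^2=v_\star\leqslant1-\beta_\star$. The triangle inequality for the vector $(R^{1/2}u,P_\star^{1/2}\hat y)$ and \eqref{eq:mismatch} give $\sqrt v\leqslant\sqrt{1-\beta_\star}+\eta$, that is, $v\leqslant\lambda$.

Together, these estimates give $|v_F-v_\star|\leqslant\lambda\,d(F)+\delta$, which is \eqref{eq:step}. Iterating from $F=P$ and using \eqref{eq:equiv} gives \eqref{eq:E}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:riccati}}

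Assumption~\ref{ass:small} gives $\eta\leqslant1/10$, so $\delta\leqslant2p\epm$. Using $\beta_\star p\geqslant1$ and $\sqrt{1-t}\leqslant1-t/2$, we get
\begin{equation}\label{eq:lambda}
\lambda\leqslant1-\beta_\star+2\delta\leqslant1-\beta_\star(1-4p^2\epm)\leqslant\gamma_2^2.
\end{equation}
Also, $\eta\leqslant(1+p)\epm\leqslant\psi$ gives $\lambda\leqslant\gamma_1^2$. Hence $\lambda^j\leqslant(\gamma_1\gamma_2)^j\leqslant\omega_j$ for all $j$. Finally, $1/\beta_\star\leqslant p\leqslant C$ and $p\delta\leqslant2\Ups p\epm\leqslant\tilde\psi\leqslant C\tilde\psi$. Thus $E(i)\leqslant\widehat E(i)$ term by term. \hfill$\blacksquare$

\section{Proofs of the performance bounds}

\subsection{Proof of Lemma~\ref{lem:gain}}

Let $s=\epm+\varepsilon$, $\Delta_A=\hat A-A_\star$, $\Delta_B=\hat B-B_\star$, and $M=R+\hat B^\top F\hat B$. From \eqref{eq:lyap},
\[
\|K_\star\|\leqslant\sqrt{p/r},\qquad\|L_\star\|\leqslant\sqrt{p-1}\leqslant p/2.
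\]
We also have $\|\hat B\|\leqslant2\Ups$, $\|F\|\leqslant p+\varepsilon$, and $(p+\varepsilon)\epm\leqslant\Ups s$.

\emph{Gain.} Since $MK=\hat B^\top F\hat A$ and $RK_\star=B_\star^\top P_\star L_\star$,
\begin{align*}
M(K-K_\star)={}&\big[\hat B^\top(F-P_\star)+\Delta_B^\top P_\star\big]L_\star\\
&+\hat B^\top F\Delta_A-\hat B^\top F\Delta_BK_\star.
\end{align*}
The first two terms have norms at most $\Ups^2s$ and $2\Ups^2s$. For the third, $\hat B^\top F\hat B\preceq M$ gives $\|M^{-1}\hat B^\top F^{1/2}\|^2\leqslant\|M^{-1}\|\leqslant1/r$, so
\[
\|M^{-1}\hat B^\top F\Delta_BK_\star\|\leqslant\sqrt{(p+\varepsilon)p}\;\epm/r\leqslant\Ups s/r.
\]
Therefore,
\begin{equation}\label{eq:gain}
\|K-K_\star\|\leqslant4\Ups^2s/r.
\end{equation}

\emph{Stability.} Let $L=A_\star-B_\star K$. By \eqref{eq:gain} and the condition on $s$, we have $\|L-L_\star\|\leqslant4\Ups^3s/r\leqslant1/(10p^2)$. Hence
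\[
\|L^\top P_\star L-L_\star^\top P_\star L_\star\|\leqslant p\Big(\frac{p}{10p^2}+\frac1{100p^4}\Big)\leqslant\frac12.
\]
With \eqref{eq:lyap}, this gives $L^\top P_\star L\preceq P_\star-\frac12I\preceq(1-\frac1{2p})P_\star$, and so $\|L^k\|^2\leqslant p(1-\frac1{2p})^k$. Thus $L$ is Schur stable and $\|\Sigma_K\|\leqslant2\sigma_w^2p^2$.

\emph{Cost.} Let $D=(K-K_\star)^\top(R+B_\star^\top P_\star B_\star)(K-K_\star)$. By \eqref{eq:square}, we have $Q+K^\top RK=P_\star-L^\top P_\star L+D$. Substituting this into \eqref{eq:cost} gives $J_K=\sigma_w^2\tr P_\star+\tr(D\Sigma_K)$, and in particular $J_{K_\star}=\sigma_w^2\tr P_\star$. Since $D\succeq0$ has rank at most $\min\{n,m\}$,
\[
J_K-J_{K_\star}\leqslant2\sigma_w^2p^2\min\{n,m\}(\|R\|+\Ups^3)\frac{16\Ups^4s^2}{r^2}.
\]
The right-hand side is at most $c_\star s^2$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:perf}}

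For (a), apply Lemma~\ref{lem:gain} to \eqref{eq:rhc} with $\varepsilon=E(N-1)$. In (b), the condition of (a) and the bound $g(N)$ follow from $E\leqslant\widehat E$ and $p,r\geqslant1$. It remains to show that $\gamma_1<1$, for which we use only $\epm\leqslant1/(40\Ups^4p^2)$. This inequality gives $(p+\Ups^2p^2)\epm\leqslant p^2$, so
\[
\psi\leqslant\epm(1+\Ups^2p+6\Ups p^2)\leqslant8\Ups^3\epm\leqslant\frac1{5p^2}\leqslant\frac{\beta_\star^{3/2}}5.
\]
Hence $\gamma_1\leqslant1-\beta_\star/2+\beta_\star/5<1$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:horizon}}

The preceding proof gives $\gamma_1<1$. Thus $0<c\leqslant a\leqslant b<1$ and $T(c)\leqslant T(a)\leqslant T(b)$. As $g(N)$ is a strictly increasing function of $\widehat E(N-1)$, it suffices to study $\widehat E$. With $t_i=\omega_{i+1}/\omega_i$,
\begin{equation}\label{eq:incr}
\widehat E(i+1)-\widehat E(i)=C\omega_i(1-t_i)\big[T(t_i)-\epp\big],
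\end{equation}
where $t_i=b$ for $i<\nu-1$, $t_{\nu-1}=c$, and $t_i=a$ for $i\geqslant\nu$. This proves all the monotonicity claims in (a)--(c). In (d), either $\tilde\psi=\epp=0$ or $a=b=c$, so every increment vanishes.

If $\epp\leqslant T(a)$, then $\omega_j\geqslant a^j$ gives
\[
\widehat E(i)\geqslant C\big[a^i\epp+(1-a^i)T(a)\big]\geqslant C\epp=\widehat E(0),
\]
so $N=1$ minimizes $g$. If $\epp>T(a)$, the increments \eqref{eq:incr} have a common sign for $i<\nu-1$ and are negative afterwards. In both cases, the infimum of $\widehat E$ is the smaller of $\widehat E(0)=C\epp$ and $\lim_{i\to\infty}\widehat E(i)=C\tilde\psi\sum_{j\geqslant0}\omega_j$. Summing this series gives the criterion in (c). \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{coro:zero}}

By \eqref{eq:lambda} and Assumption~\ref{ass:small}, $\lambda\leqslant1-\frac34\beta_\star$. With $\delta\leqslant2p\epm$ and $1/\beta_\star\leqslant p$, we obtain $E(i)\leqslant p^2(1-\frac34\beta_\star)^i+3p^3\epm$. Now apply Theorem~\ref{thm:perf}(a). \hfill$\blacksquare$

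\end{document}
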